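\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\hN}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Pseudo-gradient Based Local Voltage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters can regulate the voltages of a distribution network from local measurements alone, provided that the closed loop settles. Zhou, Farivar and Chen proposed a pseudo-gradient control for this purpose and gave a stepsize condition for its convergence under the linearized power flow model. In this paper, we give a short proof of their theorem that uses no cost function, Taylor expansion or subgradient. The proof applies to all non-increasing Lipschitz control functions and accounts for the reactive power limits. It covers every stepsize $0<\gamma<2/(1+\rho)$, where $\rho$ is the largest eigenvalue of the reactance matrix scaled by the slope bounds. This range contains the original one.
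\end{abstract}

\section{Notation}

\begin{tabular}{ll}
$\hN$ & buses other than the substation, $\{1,\dots,n\}$\\
$v_i,\ q_i$ & voltage, reactive power injection at bus $i$\\
$X$ & reactance matrix\\
$f_i,\ \alpha_i$ & control function at bus $i$, its slope bound\\
$A,\ \alpha$ & $A:=\mathrm{diag}(\alpha_i)$, $\alpha:=\max_i\alpha_i$\\
$\Omega$ & the compact box $\prod_i[q_i^{\min},q_i^{\max}]$\\
$[x]_\Omega$ & projection onto $\Omega$, by clipping each $x_i$\\
$\|x\|_M$ & $(x^TMx)^{1/2}$, for $M$ positive definite\\
$\lambda_{\max}$ & largest eigenvalue\\
$\rho$ & $\lambda_{\max}(A^{1/2}XA^{1/2})$
\end{tabular}

\vspace{3mm}
Dropping the bus index gives the corresponding column vector, as in $f(v):=(f_i(v_i),\, i\in\hN)$.

\section{Introduction}

Solar and wind generation can move the voltages on a feeder within seconds. Inverters are fast enough to respond, and in local volt/var control each of them adjusts its reactive power according to the voltage at its own bus. The inverters interact through the network, however, and their joint action may oscillate.

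If each inverter applies its control function directly, the guarantee of convergence requires a small slope \cite{FCL}. Zhou, Farivar and Chen \cite{ZFC} instead let each inverter take a step of size $\gamma$ toward the value of its control function, and clip the result to its limits. Their main theorem \cite[Theorem 2]{ZFC} states that this pseudo-gradient control converges under a bound on $\gamma$. Their argument goes through a nonsmooth convex program built from the inverses of the control functions. The journal version \cite{ZFLCL} returns to the same iteration. As we recall, it has the threshold $2/(1+\rho)$ and argues from the eigenvalues of the Jacobian. We have not rechecked that part of \cite{ZFLCL}, and we claim no priority for the threshold.

Related damped controls are analyzed in \cite{JA,ZL,EKBH}. Several later works take $\gamma<1$ and control functions with values in $\Omega$, so that no clipping occurs. With $s:=\alpha\lambda_{\max}(X)\ge\rho$, they give local stability for $\gamma<2/(1+s)$ \cite{CYSC}, and global stability for $\gamma<2/(1+s)^2$ \cite{YCSC} and for $\gamma<2/(1+s^2)$ \cite{YFSC}. The last of these, which also allows non-local monotone controls, is closest to our argument. It uses the Lyapunov function $\|v-v^*\|_{X^{-1}}^2$, where $v^*$ is the equilibrium voltage. None of these three results covers the whole theorem of \cite{ZFC}.

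We give a short proof of the whole theorem, for the linearized model and any non-increasing Lipschitz control functions. For $\gamma\ge1$ the triangle inequality suffices. For $\gamma<1$ we move the center of the Lyapunov function of \cite{YFSC} from $v^*$ to a voltage $\bar v$ at which the control functions request exactly the equilibrium injections. Clipping then acts only as a reduction of the slopes, and convergence follows by expanding a square. This treatment of the limits is the step that we believe to be new.

Section \ref{sec:model} describes the model and the theorem of \cite{ZFC}. Section \ref{sec:proof} contains the proof. Section \ref{sec:comp}, which the proof does not need, discusses rates, sharpness and other Lyapunov functions, and Section \ref{sec:con} concludes.

\section{System Model}\label{sec:model}

\subsection{Power flow model}

As in \cite{FCL,ZFC}, a radial network is described by the linearized branch flow model
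\[
v=Xq+\tilde v,
\]
where $\tilde v$ is constant and $X_{ij}$ is the reactance shared by the paths from the substation to buses $i$ and $j$. We use only that $X$ is symmetric and positive definite \cite{FCL}.

\subsection{Local volt/var control}

We make one assumption on the control functions.
\begin{enumerate}
\item[A0:] Each $f_i:\mathbb R\to\mathbb R$ is non-increasing and Lipschitz with constant $\alpha_i>0$.
\end{enumerate}
The conditions A1--A2 of \cite{ZFC} ask in addition that $f_i$ be differentiable and strictly decreasing outside a deadband.\footnote{The slope bound A2 is understood to exclude jumps at the ends of the deadband. This is needed in \cite[Lemma 1]{ZFC} and is said explicitly in \cite[Section II-D]{ZFLCL}.} We keep the labels of \cite{ZFC}, where the pseudo-gradient control with stepsize $\gamma>0$ is the dynamical system
\[
D3:\ \left|
\begin{array}{rcl}
v(t)&=&Xq(t)+\tilde v,\\
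q(t+1)&=&\big[(1-\gamma)q(t)+\gamma f(v(t))\big]_\Omega .
\end{array}\right.
\]

\begin{definition}
An equilibrium of $D3$ is a fixed point $q^*$ of the map $q(t)\mapsto q(t+1)$. Its voltage is $v^*:=Xq^*+\tilde v$.
\end{definition}

Thus $q^*\in\Omega$ is an equilibrium if and only if, for every $i$,
\begin{equation}\label{eq:eq}
\begin{aligned}
f_i(v_i^*)>q_i^*\ &\Longrightarrow\ q_i^*=q_i^{\max},\\
f_i(v_i^*)<q_i^*\ &\Longrightarrow\ q_i^*=q_i^{\min}.
\end{aligned}
\end{equation}
This says that $q^*=[f(v^*)]_\Omega$, whatever the stepsize.

Let $C(q):=-\sum_i\int_0^{q_i}f_i^{-1}(x)\,dx$. The theorem of \cite{ZFC} states that, under A1--A2, $D3$ converges to its unique equilibrium if
\[
C3:\quad \gamma<\frac{2}{\alpha\,\lambda_{\max}(\nabla^2C(q)+X)}.
\]

\subsection{Motivation for a new proof}

The argument in \cite{ZFC} first identifies the equilibrium with the minimizer over $\Omega$ of
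\[
F(q):=C(q)+\tfrac12q^TXq+q^T\tilde v,
\]
using \cite{FCL}. It then derives the descent of $F$ from a lemma on $f_i^{-1}$ and a second-order Taylor expansion, with a separate subgradient case for the kink of $C$ at $q_i=0$. The expansion is written for the unclipped step, and it is not valid for a step that crosses a kink. In fact $F$ can increase under $C3$; see Section \ref{sec:ex}. We therefore work without $F$.

\section{Convergence of the Pseudo-gradient Based Control}\label{sec:proof}

\begin{theorem}\label{thm}
Suppose A0 holds. If
\[
C4:\quad 0<\gamma<\frac{2}{1+\rho},
\]
then $D3$ has a unique equilibrium, and every trajectory converges to it.
\end{theorem}

This contains the theorem of \cite{ZFC}. Indeed, by A0 the difference quotients of $-f_i^{-1}$ are at least $1/\alpha$. Hence, wherever $\nabla^2C(q)$ exists,
\[
\alpha\lambda_{\max}(\nabla^2C(q)+X)\ge1+\alpha\lambda_{\max}(X)\ge1+\rho,
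\]
and $C3$ at even one point $q$ implies $C4$.

\begin{proof}[Proof of Theorem \ref{thm}]
Since $q(1)\in\Omega$, we may assume $q(0)\in\Omega$. The update is a continuous map of the compact convex set $\Omega$ into itself, so it has a fixed point $q^*$ by Brouwer's theorem.\footnote{Brouwer's theorem is only a convenience. With $v=Xq+\tilde v$, the function $\frac12q^TXq-\sum_i\int_0^{v_i}g_i(x)\,dx$, where $g_i$ is $f_i$ clipped to $[q_i^{\min},q_i^{\max}]$, is coercive on $\mathbb R^n$. At a minimizer its gradient $X(q-[f(v)]_\Omega)$ vanishes.} We show that every trajectory converges to $q^*$, which also gives uniqueness. Write $q,v$ for the state at time $t$ and $q^+,v^+$ for the next state. The definition of $\rho$ gives, on substituting $x=A^{1/2}y$,
\begin{equation}\label{eq:rho}
\|AXx\|_{A^{-1}}\le\rho\|x\|_{A^{-1}},\qquad \|x\|_X^2\le\rho\|x\|_{A^{-1}}^2 .
\end{equation}

\emph{Case $\gamma\ge1$.} Clipping increases no distance in any coordinate. So by A0 and \eqref{eq:rho},
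\begin{align}
\|q^+-q^*\|_{A^{-1}}
&\le(\gamma-1)\|q-q^*\|_{A^{-1}}\nonumber\\
&\qquad+\gamma\|AX(q-q^*)\|_{A^{-1}}\nonumber\\
&\le(\gamma-1+\gamma\rho)\|q-q^*\|_{A^{-1}},\label{eq:large}
\end{align}
and $\gamma-1+\gamma\rho<1$ by $C4$.

\emph{Case $\gamma<1$.} For $q\in\Omega$ the voltages stay in a compact interval. Continuing each $f_i$ outside it with slope $-\alpha_i$, we may assume that $f_i$ is onto. Choose $\bar v$ with $f(\bar v)=q^*$, taking $\bar v_i=v_i^*$ whenever $f_i(v_i^*)=q_i^*$, and put $z:=v-\bar v$.

By \eqref{eq:eq} and monotonicity, $v_i^*<\bar v_i$ only if $q_i^*=q_i^{\max}$, and $v_i^*>\bar v_i$ only if $q_i^*=q_i^{\min}$. Thus $(v^*-\bar v)^T(q-q^*)\ge0$. As $z=X(q-q^*)+(v^*-\bar v)$, we get
\begin{equation}\label{eq:one}
z^T(q-q^*)\ge\|q-q^*\|_X^2 .
\end{equation}

The projection of a number onto an interval lies between that number and any given point of the interval. Since $(1-\gamma)q+\gamma q^*\in\Omega$, it follows that $q^+=(1-\gamma)q+\gamma u$, where each $u_i$ lies between $f_i(v_i)$ and $q_i^*=f_i(\bar v_i)$. By A0, $q_i^*-u_i$ then lies between $0$ and $\alpha_iz_i$, so
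\begin{equation}\label{eq:two}
z^T(q^*-u)\ge\|q^*-u\|_{A^{-1}}^2\ge\tfrac1\rho\|q^*-u\|_X^2 .
\end{equation}

The triangle and Cauchy--Schwarz inequalities, followed by the sum of \eqref{eq:one} and \eqref{eq:two}, give
\begin{align*}
\|q-u\|_X^2&\le(1+\rho)\Big(\|q-q^*\|_X^2+\tfrac1\rho\|q^*-u\|_X^2\Big)\\
&\le(1+\rho)\,z^T(q-u).
\end{align*}
Let $c:=\gamma(2-\gamma(1+\rho))$, which is positive by $C4$. Since $v^+-\bar v=z-\gamma X(q-u)$,
\begin{align}
&\|v^+-\bar v\|_{X^{-1}}^2-\|v-\bar v\|_{X^{-1}}^2\nonumber\\
&\qquad=-2\gamma z^T(q-u)+\gamma^2\|q-u\|_X^2\nonumber\\
&\qquad\le-c\,z^T(q-u)\ \le\ -c\,\|q-q^*\|_X^2 .\label{eq:descent}
\end{align}
Summing over $t$ shows that $\sum_t\|q(t)-q^*\|_X^2<\infty$. Hence $q(t)\to q^*$.
\end{proof}

{\em Remarks:} If $f$ takes its values in $\Omega$, as the saturated droop curve in \cite{ZFC} does, one can simply take $\bar v=v^*$ and $u=f(v)$ in the second case.

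Several ingredients are borrowed. Brouwer's theorem is used in the same way in \cite{YCSC,YFSC}. The estimate \eqref{eq:large} extends the contraction argument for $\gamma=1$ in \cite[Theorem 3]{ZFLCL}, with the diagonal scaling of \cite{ZL}. The weight $X^{-1}$ on voltage deviations appears in \cite{ZFLCL,ZL,YFSC}. Inequality \eqref{eq:two} is a sector condition as in absolute stability theory \cite{Khalil}, and we combine it with \eqref{eq:one} as in the standard proof that a sum of cocoercive operators is cocoercive \cite{BC}.

\section{Comparative Study of Conditions, Rates and Lyapunov Functions}\label{sec:comp}

\subsection{Analytical characterization}

The same inequalities give a rate of convergence.

\begin{proposition}
Under A0 and $C4$, the equilibrium of $D3$ is globally asymptotically stable, and every trajectory converges to it geometrically.
\end{proposition}

\begin{proof}
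The update is continuous and maps into $\Omega$, so it suffices to consider $q(0)\in\Omega$. For $\gamma\ge1$ use \eqref{eq:large}. For $\gamma<1$ let
\begin{align*}
W(q)&:=\|v-\bar v\|_{X^{-1}}^2-\|v^*-\bar v\|_{X^{-1}}^2\\
&\phantom{:}=\|q-q^*\|_X^2+2(v^*-\bar v)^T(q-q^*).
\end{align*}
By \eqref{eq:one} and \eqref{eq:two},
\[
\|q-q^*\|_X^2\le W(q)\le2z^T(q-q^*)\le2z^T(q-u).
\]
So \eqref{eq:descent} gives $W(q^+)\le(1-c/2)W(q)$, where $0<c<1$. Therefore $\|q(t)-q^*\|_X^2\le(1-c/2)^tW(q(0))$. Stability follows because $W$ is continuous and $W(q^*)=0$.
\end{proof}

Next, no larger threshold can be given in terms of $X$ and $A$ alone.

\begin{proposition}
Let $f(v)=-A(v-\tilde v)$, and let $0$ be an interior point of $\Omega$. If $\gamma\ge2/(1+\rho)$, the equilibrium $q^*=0$ is not asymptotically stable.
\end{proposition}

\begin{proof}
Near $0$ the update is the linear map $(1-\gamma)I-\gamma AX$, which has the eigenvalue $1-\gamma(1+\rho)\le-1$.
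\end{proof}

\subsection{Numerical examples}\label{sec:ex}

We now show that three more obvious Lyapunov functions can each increase under A1, A2 and $C3$. Voltages are measured from their nominal values, and the control functions are the droop curves
\[
f_i(v_i)=\alpha_i\max\{-v_i-\tfrac{\delta_i}2,0\}-\alpha_i\max\{v_i-\tfrac{\delta_i}2,0\},
\]
for which $C(q)=\sum_i\big(q_i^2/(2\alpha_i)+\delta_i|q_i|/2\big)$.

\subsubsection{The objective function}
Take $n=1$, $X=0.1$, $\tilde v=-1$, $\alpha_1=1$, $\delta_1=2$ and $\Omega=[-1,1]$. The stepsize $\gamma=1.5<2/1.1$ satisfies $C3$. At $q=1$ the voltage $-0.9$ is in the deadband, so $q^+=-0.5$. The function $F(q)=0.55q^2+|q|-q$ rises from $0.55$ to $1.1375$.

\subsubsection{The Euclidean distance}
Take a line with two unit reactances, so that
\[
X=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Let $\alpha_1=\alpha_2=10$, $\delta_1=0$, $\delta_2=8$ and $\Omega=[-2,2]^2$. Since $\lambda_{\max}(X)<3$, the stepsize $\gamma=0.05$ satisfies $C3$. For $\tilde v=0$ we have $q^*=0$, and $q=(-1,2)$ is sent to $q^+=(-1.45,1.9)$. The squared Euclidean distance to $q^*$ rises from $5$ to $5.7125$. This happens although every Jacobian of the unclipped update has its eigenvalues in $[1-\gamma(1+\rho),1-\gamma]\subset(-1,1)$. So an eigenvalue bound and the nonexpansiveness of the projection do not combine to give a Euclidean contraction.

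\subsubsection{The weighted distance to $v^*$}
In the same system let $\tilde v=(-6,-2)$. Then $q^*=(2,0)$, with bus 1 at its limit, and $q=(1,1)$ is sent to $q^+=(2,0.95)$. The quantity $\|v-v^*\|_{X^{-1}}^2=\|q-q^*\|_X^2$ rises from $1$ to $1.805$. With the center moved to $\bar v=(-0.2,0)$, the function $W$ falls from $8.6$ to $1.805$.

\section{Conclusion}\label{sec:con}

We have given a short proof of the convergence theorem of Zhou, Farivar and Chen. Under the linearized model, it covers all non-increasing Lipschitz control functions and all stepsizes $0<\gamma<2/(1+\rho)$. Large steps contract by the triangle inequality, and small steps decrease a weighted distance to one reference voltage. The deadband needs no separate treatment.

\end{document}
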